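# A short proof of the identification of causal peer effects using instrumental variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In studies of couples or siblings, unmeasured traits can confound both the effect of a person's own treatment and the effect of the partner's. Luo, Shuai, Zhang, Li and He showed that, with one instrument for each member and a zero-covariance condition, Wald-type ratios identify both effects. We give a shorter proof. The other member's instrument and treatment are absorbed into the confounder, and the target effect is subtracted from the outcome. The covariance in the identifying condition is then exactly the difference in the mean of this residual between the instrument arms, so neither the numerator nor the denominator has to be evaluated. One calculation gives all four effects, the converse of the theorem and its three alternative representations. It also applies to the interaction effect.

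## 1 Introduction

A treatment given to one spouse or sibling can change the outcome of the other. Potential outcomes with interference make such effects precise (Hudgens and Halloran, 2008). They are hard to learn from observational data, because people choose similar partners and then share an environment, and neither process is fully recorded (Manski, 1993; Shalizi and Thomas, 2011).

Two kinds of auxiliary variables have been used against this confounding. The first is negative controls, developed for dyads by Egami and Tchetgen Tchetgen (2024). The second is instrumental variables (IVs), which usually identify effects among compliers (Vazquez-Bare, 2023). For a single treatment, Wang and Tchetgen Tchetgen (2018) reached the population average under no-interaction conditions, which Cui and Tchetgen Tchetgen (2021a) weakened to a zero covariance; see Levis et al. (2024) for a review.

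Luo et al. (2025) carried this approach to dyads. Their main result, Theorem 1, identifies two direct effects and two spillover effects. A later version of their paper, which we call the revision, changes the relevance condition and shows that the zero covariance is also necessary for the formula.

We prove both versions from the definitions, using only elementary properties of conditional expectation. The tools have a history. Subtracting the treatment effect from the outcome is the idea of g-estimation (Robins, 1994), and centering a heterogeneous effect is standard for random coefficient models (Heckman and Vytlacil, 1998). For one treatment, Wang and Tchetgen Tchetgen (2018, Appendix B) express the bias of the Wald ratio as a covariance, and Chen et al. (2025, Theorem 2.3) state identification as a conditional moment equation for a residual. Our residual itself appears in Corollary 1 of Luo et al. (2025), where its moment equation is deduced from their theorem. Our contribution is to establish that equation directly, so that the theorem follows from it by one division.

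Section 2 states the theorem and compares the argument with earlier ones. Section 3 treats the interaction effect, and Section 4 concludes. Complete proofs are in the Supplementary Material below.

## 2 Framework and notation

A dyad has an ego, unit 1, and a peer, unit 2. Unit $k$ has a binary instrument $Z_k$ and a binary treatment $D_k$. The ego's outcome is $Y_1$, the measured covariates are $X$, and the unmeasured confounders are $U$. Potential outcomes are integrable, and relations between random variables hold almost surely.

**Assumption 1** (Instrumental variables).

(a) $(Z_1,Z_2)\perp\!\!\!\perp U\mid X$.

(b) $(Z_1,D_1)\perp\!\!\!\perp(Z_2,D_2)\mid(X,U)$.

(c) The potential outcomes $Y_1(d_1,d_2)$ are indexed by the treatments alone, and $Y_1=Y_1(D_1,D_2)$.

**Assumption 2** (Latent ignorability and overlap).

(a) $(Z_1,Z_2,D_1,D_2)\perp\!\!\!\perp Y_1(d_1,d_2)\mid(X,U)$ for each $(d_1,d_2)$.

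(b) $0<\operatorname{pr}(Z_k=1\mid X)<1$ for $k=1,2$.

Both versions of Luo et al. assume at least this much. Relevance is discussed after the theorem.

Each effect varies one treatment while holding the other at $d\in\{0,1\}$. Table 1 gives the direct and spillover effects a common notation. From now on, fix $d$ and either of the last two columns.

**Table 1.** Common notation for the direct and spillover effects.

| Notation | Description | Direct effect | Spillover effect |
|---|---|---|---|
| $(Z,D)$ | Pair whose treatment is varied | $(Z_1,D_1)$ | $(Z_2,D_2)$ |
| $(Z',D')$ | Pair whose treatment is held at $d$ | $(Z_2,D_2)$ | $(Z_1,D_1)$ |
| $Y(t)$ | Ego's potential outcome, $t=0,1$ | $Y_1(t,d)$ | $Y_1(d,t)$ |

Put
$$
A=\mathbb I(D'=d),\qquad \Gamma=E\{Y(1)-Y(0)\mid X,U\},\qquad \omega=E(\Gamma\mid X).
$$
The target is $\Delta=E\{Y(1)-Y(0)\}=E(\omega)$, which Luo et al. denote by $\Delta_{dte,d}$ or $\Delta_{ste,d}$. The latent first stage is
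$$
\delta=E(AD\mid Z=1,L)-E(AD\mid Z=0,L),
$$
where $L=(X,U,Z')$ in the original paper and $L=(X,U)$ in the revision. Everything below holds for either choice.

**Assumption 3** (No unmeasured common effect modifier). $\operatorname{cov}(\Gamma,\delta\mid X)=0$.

For an integrable variable $V$, write its contrast between the instrument arms as
$$
\nabla V=E(V\mid Z=1,X)-E(V\mid Z=0,X).
$$

**Theorem 1.** *Under Assumptions 1 and 2, each of the four effects satisfies*
$$
\nabla(AY_1)-\omega\,\nabla(AD)=\operatorname{cov}(\Gamma,\delta\mid X). \tag{1}
$$
*Hence, provided the denominator is nonzero, Assumption 3 holds if and only if*
$$
\omega=\frac{E\{Y_1\mathbb I(D'=d)\mid Z=1,X\}-E\{Y_1\mathbb I(D'=d)\mid Z=0,X\}}{E\{D\,\mathbb I(D'=d)\mid Z=1,X\}-E\{D\,\mathbb I(D'=d)\mid Z=0,X\}}. \tag{2}
$$
*In that case $\Delta$ is identified as the expectation of this ratio.*

The two columns of Table 1 turn (2) into the two formulas in Theorem 1 of Luo et al. The proviso on the denominator loses nothing. In the revision it is equivalent to the stated relevance condition. In the original paper it is implicit in writing the ratio, although the relevance condition given there does not guarantee it. Section S4 verifies both points.

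The proof studies the residual
$$
R=A(Y_1-\omega D).
$$
Since $\omega$ is a function of $X$, the left side of (1) is $\nabla R$. The conditional mean of $R$ consists of a baseline term, which is balanced across the instrument arms, and the term $(\Gamma-\omega)AD$. The contrast of the latter is the right side of (1).

The original proof is a chain of twelve equalities for the direct effect and another twelve for the spillover effect. Shorter calculations are known for a single treatment, such as those of Cui and Tchetgen Tchetgen (2021b, Appendix A) and Hartwig et al. (2026, supplement). Our argument removes three pieces of work.

First, it never decomposes the joint law of the treatments. Luo et al. (2025) expand the numerator into four terms, factor the joint treatment probability in each, simplify the factors and recombine them. We observe that, given $X$, the instrument $Z$ is independent of the whole vector $(U,Z',D')$. The other member's treatment is therefore just one more confounder, and the baseline term drops out without being computed.

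Second, it never evaluates the denominator. All three calculations just cited need the observed first stage to equal the average of the latent one, which here would read $\nabla(AD)=E(\delta\mid X)$. We neither prove nor use this identity.

Third, it has no product moment to factor. Those calculations arrive at the analogue of $E(\Gamma\delta\mid X)$, split it by the covariance formula and match one factor to the denominator. In $R$ the effect is already centered, so the covariance appears directly. The last two savings remain when there is no peer, that is, when $A\equiv1$.

The gain lies in the proof only: identity (1) is equivalent to the weighted form of the Wald ratio stated in the revision. Our comparison covers the three calculations cited. We have not examined the deferred proofs of the revision, of Levis et al. (2024) or of Chen et al. (2025).

The residual also gives the three representations on which Luo et al. base their estimators. Let $\pi(z,X)=\operatorname{pr}(Z=z\mid X)$, and put
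$$
H=\frac{2Z-1}{\pi(Z,X)},\qquad \mu=E(AD\mid Z=0,X),\qquad \eta=E(AY_1\mid Z=0,X).
$$

**Corollary 1.** *Under Assumptions 1–3:*

(a) $E\{HAY_1/\nabla(AD)\mid X\}=\omega$, *provided* $\nabla(AD)\ne0$;

(b) $E(HR\mid X)=0$;

(c) $E(R-\eta+\mu\omega\mid Z,X)=0$.

## 3 Extension to average interaction effect

The interaction effect is $\Delta_{ite}=\Delta_{dte,1}-\Delta_{dte,0}$. Luo et al. (2025, Section 6) identify it while treating $Z_2$ as a covariate. This needs no further calculation.

**Proposition 1.** *Suppose that $Y_1=Y_1(D_1,D_2)$, that $0<\operatorname{pr}(Z_1=1\mid X,Z_2)<1$, and that, for each $(d_1,d_2)$,*
$$
Z_1\perp\!\!\!\perp(U,D_2)\mid(X,Z_2),\qquad (Z_1,D_1,D_2)\perp\!\!\!\perp Y_1(d_1,d_2)\mid(X,Z_2,U). \tag{3}
$$
*Replace $X$ by $(X,Z_2)$ in the definitions of Section 2 and in Assumption 3. Then Theorem 1 and Corollary 1 hold for the direct effects, with these hypotheses in place of Assumptions 1 and 2. In particular, if Assumption 3 holds and the denominator is nonzero for both values of $d$, then $\Delta_{ite}$ is the expectation of the ratio (2) at $d=1$ minus that at $d=0$.*

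The hypotheses in the first sentence follow from Assumptions 1 and 2. They also allow $Z_2$ to be associated with $U$ and with the potential outcomes.

## 4 Conclusion

The zero-covariance condition and the dyadic Wald formula are two ways of writing the equation $\nabla R=0$. Assumptions 1(a) and 1(b) enter its proof only through $Z\perp\!\!\!\perp(U,Z',D')\mid X$. If this independence is assumed in their place, $D$ may depend on the other member's instrument and treatment. The proof is also unchanged when $Z'$ and $D'$ are vectors describing several peers. We have treated identification only, and refer to Luo et al. for estimation.

## References

Chen, S., Zhang, P. and Cui, Y. (2025). Identification and debiased learning of causal effects with general instrumental variables. arXiv:2510.20404.

Cui, Y. and Tchetgen Tchetgen, E. (2021a). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *Journal of the American Statistical Association*, 116, 162–173.

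Cui, Y. and Tchetgen Tchetgen, E. (2021b). On a necessary and sufficient identification condition of optimal treatment regimes with an instrumental variable. *Statistics & Probability Letters*, 178. arXiv:2010.03390.

Egami, N. and Tchetgen Tchetgen, E. J. (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *Journal of the Royal Statistical Society, Series B*, 86, 487–511.

Hartwig, F. P., Davies, N. M. and Davey Smith, G. (2026). Towards more plausible point-identifying assumptions in two-sample Mendelian randomization. arXiv:2609.30640.

Heckman, J. and Vytlacil, E. (1998). Instrumental variables methods for the correlated random coefficient model. *Journal of Human Resources*, 33, 974–987.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *Journal of the American Statistical Association*, 103, 832–842.

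Levis, A. W., Kennedy, E. H. and Keele, L. (2024). Nonparametric identification and efficient estimation of causal effects with instrumental variables. arXiv:2402.09332.

Luo, S., Shuai, K., Zhang, Y., Li, W. and He, Y. (2025). Identification and estimation of causal peer effects using instrumental variables. arXiv:2504.05658. Revised under the title *Identification and estimation of direct and spillover effects in dyads using instrumental variables*.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies*, 60, 531–542.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics – Theory and Methods*, 23, 2379–2412.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research*, 40, 211–239.

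Vazquez-Bare, G. (2023). Causal spillover effects using instrumental variables. *Journal of the American Statistical Association*, 118, 1911–1922.

Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B*, 80, 531–550. arXiv:1611.09925.

# Supplementary Material

## S1 The proof of Theorem 1

Assumption 1(b), followed by 1(a), gives $\operatorname{pr}(Z=1\mid X,U,Z',D')=\operatorname{pr}(Z=1\mid X,U)=\operatorname{pr}(Z=1\mid X)$. That is,
$$
Z\perp\!\!\!\perp(U,Z',D')\mid X. \tag{S1}
$$
On $\{A=1\}$ we have $Y_1=Y(0)+D\{Y(1)-Y(0)\}$. So by Assumption 2(a), the residual $R=A(Y_1-\omega D)$ satisfies
$$
E(R\mid X,U,Z,Z',D,D')=A\,E\{Y(0)\mid X,U\}+(\Gamma-\omega)AD. \tag{S2}
$$
The first term is a function of $(X,U,D')$, so its contrast is zero by (S1). In the second term, condition on $L$ within each arm $Z=z$. The factor $\Gamma-\omega$ is a function of $L$, and by (S1) the law of $L$ given $(Z=z,X)$ is its law given $X$. Therefore
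$$
\nabla R=\nabla\{(\Gamma-\omega)AD\}=E\{(\Gamma-\omega)\delta\mid X\}=\operatorname{cov}(\Gamma,\delta\mid X).
$$
This is (1). Dividing by $\nabla(AD)$ gives the equivalence with (2), and $\Delta=E(\omega)$. ∎

All these expectations exist: the potential outcomes are integrable, $|\delta|\le1$, and both arms have positive probability given $L$ by (S1) and Assumption 2(b).

## S2 The proof of Corollary 1

By the definition of $H$, $E(HV\mid X)=\nabla V$ for every integrable $V$. Thus (a) is (2), and (b) is $\nabla R=0$. The latter says that $E(R\mid Z,X)$ equals its value at $Z=0$, namely $\eta-\mu\omega$. This is (c). ∎

## S3 The proof of Proposition 1

With $(X,Z_2)$ in place of $X$, the first relation in (3) is (S1), and the second, with $Y_1=Y_1(D_1,D_2)$, gives (S2). The rest of Sections S1 and S2 uses only these two facts and overlap, so it applies unchanged. Taking expectations in (2) at $d=1$ and $d=0$ and subtracting gives $\Delta_{ite}$. ∎

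Under Assumptions 1 and 2, the relations (3) follow from (S1) and Assumption 2(a) by moving $Z_2$ into the conditioning set. The required overlap follows from (S1) and Assumption 2(b).

## S4 The denominator in Theorem 1

This section relates the proviso in Theorem 1 to the relevance conditions of Luo et al. It is not used in the proofs above.

By (S1), wherever $\operatorname{pr}(D'=d\mid X)>0$,
$$
\nabla(AD)=\operatorname{pr}(D'=d\mid X)\,\{E(D\mid Z=1,D'=d,X)-E(D\mid Z=0,D'=d,X)\},
$$
and elsewhere $\nabla(AD)=0$. The revision requires, for almost every $X$, that $D'=d$ have positive probability and that $Z$ and $D$ be dependent within that stratum. Since $Z$ and $D$ are binary, this is exactly $\nabla(AD)\ne0$.

The original paper requires only that $Z_k$ and $D_k$ be dependent given $X$, together with positive probability for every value of $(Z_1,Z_2,D_1,D_2)$. To see that the ratio may then be undefined, take no covariates, put $Y_1(d_1,d_2)=d_1$, and let $U,Z_1,Z_2$ be independent Bernoulli$(1/2)$ variables. Given these, draw $D_1$ and $D_2$ independently with success probabilities
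$$
\frac12+\frac{Z_1(2-3U)}8\qquad\text{and}\qquad\frac{(1+Z_2)(1+U)}6 .
$$
The independence, exclusion and overlap conditions all hold, and Assumption 3 holds because each $\Gamma$ is constant. The instruments shift the means of their own treatments by $1/16$ and $1/4$, so both are relevant. Yet for the direct effect at $d=1$,
$$
\nabla(D_1D_2)=\frac{E\{(2-3U)(1+U)\}}{32}=0 .
$$
A nonzero denominator must therefore be read as part of the original statement. Identity (1) holds without it.
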